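\documentclass[12pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\s}{\mathbf s}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}

\begin{document}
\title{\bf Return times and relative entropy for ergodic processes in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Ornstein--Weiss theorem recovers the entropy of any finite-valued ergodic process in discrete time from its return times. We prove a counterpart in continuous time. Let $X$ be any non-constant stationary ergodic process with c\`adl\`ag paths in a Polish space. Let $Y$ be an independent reference process with suitable decoupling properties, such as an irreducible finite Markov chain, a function of such a chain, or a non-degenerate Ornstein--Uhlenbeck process. Record $X$ on $[0,T]$, $T=1,2,\dots$, with a time-step and a spatial resolution that tend to zero at arbitrary rates. The waiting time for this record in $Y$, divided by its return time in $X$ after time $2T$, then grows almost surely at an exponential rate equal to the relative entropy.

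We also prove two converses. No non-constant isomorphism invariant of aperiodic ergodic flows can be estimated consistently, even from two-state paths with holding times in $[1,2]$. In particular, the Kolmogorov--Sinai entropy cannot. Moreover, for a Markov reference with a transition density bounded above and below, every quantity that is invariant under the finite-range symmetries of the reference, and can be estimated for all non-constant ergodic processes of finite relative entropy, is a function of the relative entropy.
\end{abstract}

\section{Introduction}

A typical trajectory of a finite-valued ergodic process in discrete time needs about $e^{nh}$ steps to repeat its first $n$ symbols, where $h$ is the entropy \cite{WZ,OW93}. Two features make this theorem fundamental. It assumes nothing beyond ergodicity. It also has a converse: among isomorphism invariants of aperiodic finite-valued ergodic processes, only continuous functions of the entropy can be estimated consistently \cite{OW07,GH}.

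Chazottes, Giardin\`a and Redig \cite{CGR} asked what becomes of the return-time theorem in continuous time. For a Markov chain sampled with time-step $\delta$, the exponent per unit time diverges like $\log(1/\delta)$. They concluded that one should bring in a reference process and aim at relative entropy. For two finite-state Markov chains they showed that a ratio of waiting times achieves this. The convergence is almost sure if the word length $n$ tends to infinity before $\delta$ tends to zero, and holds in probability if $\log n/(n\delta^2)\to0$. Their proof rests on explicit transition probabilities, and it leaves three questions. Does entropy escape only this estimator, or all estimators? Is there a theorem valid for every ergodic process? Is relative entropy the only possible substitute for entropy?

We answer these questions as follows.
\begin{enumerate}
\item No non-constant isomorphism invariant can be estimated consistently on the class of aperiodic ergodic two-state processes with holding times in $[1,2]$. This remains true if an upper bound on the entropy is known (Theorem \ref{noentropy}).
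\item For a reference satisfying the decoupling conditions of Definition \ref{adm}, the ratio of a waiting time to a return time gives the relative entropy, finite or not, of \emph{every} non-constant ergodic process (Theorem \ref{lln}). There is no condition on the speed at which the discretization is refined. If the observed process satisfies the same decoupling conditions, its entropy production can be read from one trajectory (Theorem \ref{ep}).
\item Let the reference be Markov, with a transition density bounded above and below. On non-constant ergodic processes of finite relative entropy, every consistently estimable invariant of the finite-range symmetries of the reference is a function of the relative entropy (Theorem \ref{unique}). The same statement is false for finite alphabets in discrete time (Remark \ref{discrete}).
\end{enumerate}

For finite alphabets in discrete time, ratios of waiting and return times are well understood \cite{Ko,CR,CDJR1,CDJR2}. There one treats numerator and denominator separately, and their exponents are a cross entropy and an entropy. Waiting times for general alphabets at a fixed distortion level are studied in \cite{DK}. In our setting both exponents are typically infinite, and only the ratio has a finite exponent. The ergodic theorem for densities of Barron \cite{Ba} and Orey \cite{Or} deals with this cancellation for likelihoods, with a Markov or nearly Markov reference in discrete time. D\k{e}bowski \cite{De} used it to estimate relative entropy with respect to an i.i.d.\ reference, by mixing universal codes over all quantization levels. Our estimator uses one discretization for each $T$ and needs only a sample of the reference, which need not be Markov.

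Several classical ideas enter the proofs. The comparison of waiting times with cylinder probabilities, and the counting of early returns given the future, follow \cite{WZ,Ko}. The covering argument of Proposition \ref{cover} is modelled on \cite{OW83,OW93}, and the diagonal argument for Theorem \ref{unique} on \cite{OW07}. Involutions acting between markers are a standard tool of symbolic dynamics \cite{BLR}. That relative entropy governs the conversion of ergodic states on large blocks is known in the thermodynamics of spin systems \cite{Sa}. Here the conversion must be invertible, have finite range and commute with all real time shifts.

Section \ref{fail} shows that entropy cannot be sampled. Section \ref{main} contains the law of large numbers and its application to entropy production. Section \ref{conv} proves the uniqueness of relative entropy.

\section{Why entropy cannot be sampled}\label{fail}

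Let $(E,d)$ be a complete separable metric space and $\Omega$ the space of c\`adl\`ag paths $\omega:\R\to E$. We write $(\theta_t\omega)_u=\omega_{t+u}$, and $\F_I$ for the $\sigma$-field generated by $\omega_t$, $t\in I$. An event or function is \emph{local} if it is $\F_I$-measurable for a bounded interval $I$.

A \emph{process} is a shift-invariant probability measure $\PP$ on $\Omega$, and $\PP(F)$ denotes the expectation of $F$. A process is \emph{non-constant} if the constant paths have probability zero, and \emph{aperiodic} if the periodic paths have probability zero. Ergodicity refers to the whole flow. If $\PP$ is ergodic, then the single map $\theta_\ell$ is ergodic for all but countably many $\ell$ \cite{PS}.

Fix increasing countable algebras generating the $\sigma$-fields $\F_{[-k,k]}$, $k\in\N$, and let $\mathcal A$ be their union. Put $M_N^A=N^{-1}\int_0^N\one_A\circ\theta_t\,dt$. Then $\PP$ is ergodic if and only if
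\begin{equation}\label{erg}
\inf_{N\in\N}\operatorname{Var}_\PP(M_N^A)=0\qquad\text{for all }A\in\mathcal A .
\end{equation}
Indeed, this infimum is the variance of the conditional probability of $A$ given the invariant $\sigma$-field.

The following notion is that of \cite{OW07}. We allow the observer to see the path with no discretization at all.

\begin{definition}
A function $J$ from a class of processes to a separable metric space is \emph{observable} if there are $\F_{[0,T]}$-measurable maps $S_T$, $T\in\N$, such that $S_T\to J(\PP)$ in $\PP$-probability for every $\PP$ in the class.
\end{definition}

Let $\Omega_0$ be the set of $\{0,1\}$-valued paths whose holding times all lie in $[1,2]$. For $h\in[0,\infty]$, let $\mathcal T_h$ be the class of aperiodic ergodic processes on $\Omega_0$ for which $\theta_1$ has Kolmogorov--Sinai entropy at most $h$.

\begin{theorem}\label{noentropy}
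Every aperiodic ergodic flow of entropy at most $h$ on a standard probability space is isomorphic to a member of $\mathcal T_h$. Every observable function on $\mathcal T_h$ that is invariant under isomorphism of flows is constant. In particular, entropy is not observable on $\mathcal T_h$ for any $h>0$.
\end{theorem}

We use Rudolph's theorem \cite{Ru}: if $p,q>0$ and $p/q$ is irrational, then every such flow is isomorphic to a special flow whose roof takes only the values $p$ and $q$.

\begin{proof}
Give the set of processes on $\Omega_0$ the metric
\[
\sum_{k\ge1}2^{-k}\sup_{A\in\F_{[-k,k]}}|\PP(A)-\PP'(A)| .
\]
It is complete, by Kolmogorov's extension theorem for standard Borel spaces, and $\PP\mapsto\PP(F)$ is continuous for every bounded local $F$.

We first check that $\mathcal T_h$ is a $G_\delta$ set, and hence a Baire space. Ergodicity is a $G_\delta$ condition by \eqref{erg}. So is the entropy bound, because the entropy is a supremum, over the finite partitions in $\mathcal A$, of infima of continuous functions. An ergodic process fails to be aperiodic exactly when it is carried, for some $k\in\N$, by the paths with a period at most $k$. This set of paths is the intersection over $j\ge3$ of the local events
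\[
\{\text{for some }p\in[2,k],\ \omega_{t+p}=\omega_t\text{ whenever }|t|\le j\}.
\]
Indeed, $p$ must be the distance from the first positive jump to a later jump, which leaves finitely many candidates. The processes carried by this set therefore form a closed set.

Next we show that every isomorphism class is dense. Fix an aperiodic ergodic flow, a process $\PP'$ on $\Omega_0$ and a large integer $L$. Represent the flow over a base $(B,\nu)$ with roof $\varrho\in\{L,L+\sqrt2\}$. By aperiodicity $\nu$ has no atoms, so there is a measurable $\gamma:B\to\Omega_0$ with law $\PP'$. Choose $a\in(1,2)$ such that $\PP'$-almost surely no holding time equals $a$; only countably many values are excluded. Choose a Borel injection $c:B\to[1,2]\setminus\{a\}$.

On the fibre $\{b\}\times[0,\varrho(b))$ draw the following path. It stays in state $0$ for time $a$, and then in state $1$ for time $c(b)$. It copies $\gamma(b)$ between the first jump of $\gamma(b)$ after time $14$ and its last jump before time $L-10$. Two intervals remain, each of some length $\ell\ge10$. Divide such an interval into $j$ equal holding intervals. Here $j$ is the least integer in $[\ell/2,\ell]$ with $\ell/j\ne a$ and with the parity that makes the states alternate and the fibre end in state $1$. There are at least two integers of each parity in $[\ell/2,\ell]$, so $j$ exists.

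Concatenating along orbits gives an equivariant map into $\Omega_0$. The holding times equal to $a$ locate the beginnings of the fibres, and the next holding time reveals $b$. The map is therefore an isomorphism onto a process $\PP''$. Given that the height lies in $[16+k,L-12-k)$, the law of the path on $[-k,k]$ is exactly that of $\PP'$. This event has probability at least $(L-28-2k)/(L+2)$. Hence $\PP''\to\PP'$ as $L\to\infty$. This proves density, and also the first assertion.

Finally, let $J$ be an observable invariant and $g$ a bounded continuous real function. Then $g(J(\PP))=\lim_T\PP(g\circ S_T)$ is a pointwise limit of continuous functions on a Baire space, so it has a point of continuity. It is constant on each isomorphism class, and each class is dense. Hence it is constant. Since $g$ is arbitrary, $J$ is constant.
\end{proof}

\begin{remark}
A single holding time can carry an unlimited amount of information. A similar mechanism prevents universal coding on infinite alphabets \cite{GPM}. A reference process helps because it puts a price on that information.
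\end{remark}

\section{Main results: return times and relative entropy}\label{main}

\subsection{Reference processes and relative entropy}

\begin{definition}\label{adm}
A process $\QQ$ is \emph{admissible} if it has the following three properties.
\begin{itemize}
\item[(A1)] For every $p>1$ there are $\tau>0$ and $C\ge1$ such that
\[
\QQ(G_1\cdots G_k)\le C^k\prod_{j=1}^k\QQ(G_j^p)^{1/p}
\]
whenever $G_1,\dots,G_k\ge0$ depend on bounded time intervals at mutual distance at least $\tau$.
\item[(A2)] There are $\tau>0$ and a measurable $\Psi\ge0$ on $E\times E$ with $\QQ(\Psi(\omega_0,\omega_\tau))<\infty$, such that the joint law of $\omega|_{(-\infty,0]}$ and $\omega|_{[\tau,\infty)}$ has a density at most $\Psi(\omega_0,\omega_\tau)$ with respect to the product of its marginals.
\item[(A3)] There are $\tau>0$ and $C\geq1$ such that, for all $L>0$, $B\in\F_{[0,L]}$, $\ell\ge L+\tau$ and $k\ge1$,
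\[
\QQ(\theta_{j\ell}\omega\notin B\text{ for all }0\le j<k)\le\frac{C}{k\,\QQ(B)} .
\]
\end{itemize}
\end{definition}

\begin{lemma}\label{examples}
Each of the following conditions implies that $\QQ$ is admissible.
\begin{itemize}
\item[\rm(D)] There are $\tau>0$ and $C\ge1$ such that, for all $A\in\F_{(-\infty,0]}$ and $B\in\F_{[\tau,\infty)}$,
\[
C^{-1}\QQ(A)\QQ(B)\le\QQ(A\cap B)\le C\,\QQ(A)\QQ(B).
\]
\item[\rm(M)] $\QQ$ is Markov with stationary law $\mu$; some transition operator has norm $\rho<1$ on the mean-zero functions of $L^2(\mu)$; and for every $q<\infty$ some transition kernel has a density $p_\tau\in L^q(\mu\otimes\mu)$.
\end{itemize}
\end{lemma}

\begin{proof}
Under (D), induction shows that the joint law of the path on $k+1$ intervals at mutual distance at least $\tau$ lies between $C^{-k}$ and $C^k$ times the product law. This gives (A1), and (A2) holds with $\Psi=C$. The probability in (A3) is at most $(1-\QQ(B)/C)^k\le C/(k\QQ(B))$.

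Under (M), enlarge the intervals in (A1) so that the gaps equal $\tau$. The density of the joint law with respect to the product law is $\prod_{j<k}p_\tau(y_j,x_{j+1})$, where $x_j,y_j$ are the endpoints of the $j$th piece. Under the product law the even factors are independent, and so are the odd ones. By Cauchy--Schwarz, the density has $L^q$ norm at most $\|p_\tau\|_{2q}^{k-1}$. H\"older's inequality gives (A1). For (A2) take $\Psi=p_\tau\in L^2$. For (A3), the covariance of the $i$th and $j$th indicators is at most $\rho^{|i-j|}\QQ(B)$, and Chebyshev's inequality applies.
\end{proof}

For a Markov process, (D) means that some transition density with respect to $\mu$ is bounded above and away from zero. This covers irreducible finite chains and smooth elliptic diffusions on compact connected manifolds. Condition (D) passes to continuous functions of the state, so it also covers hidden Markov processes built on these. Condition (M) holds for non-degenerate stationary Ornstein--Uhlenbeck processes, reversible or not, because their Gaussian densities $p_\tau$ tend to $1$ in every $L^q$, $q<\infty$.

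Let $H_T=H_T(\PP|\QQ)$ be the relative entropy of $\PP$ with respect to $\QQ$ on $\F_{[0,T]}$. We recall two standard facts \cite{DZ}:
\begin{align}
H_T&=\sup_F\big\{\PP(F)-\log\QQ(e^F)\big\},\label{DV}\\
H_T&\ge\PP(A)\log\frac1{\QQ(A)}-\log2\qquad(A\in\F_{[0,T]}).\label{ent}
\end{align}
In \eqref{DV}, $F$ ranges over the bounded $\F_{[0,T]}$-measurable functions. It is enough to use bounded continuous functions of finitely many coordinates. The next lemma is familiar from the theory of hypermixing processes \cite{CK}.

\begin{lemma}\label{rate}
Let $\QQ$ be admissible, with constants $\tau_p,C_p$ in {\rm(A1)}. For every process $\PP$, the relative entropy per unit time
\begin{equation}\label{sup}
\s(\PP|\QQ):=\lim_{T\to\infty}\frac{H_T}{T}=\sup_{p>1,\,L>0}\frac{H_L/p-\log C_p}{L+\tau_p}
\end{equation}
exists in $[0,\infty]$.
\end{lemma}

\begin{proof}
Let $F$ be bounded and $\F_{[0,L]}$-measurable, and put $\ell=L+\tau_p$ and $k=\lfloor T/\ell\rfloor$. Apply \eqref{DV} to $p^{-1}\sum_{0\le j<k}F\circ\theta_{j\ell}$, use (A1), and optimize over $F$. This gives $H_T\ge k(H_L/p-\log C_p)$ for $T\ge\ell$. So $\liminf H_T/T$ is at least the supremum in \eqref{sup}. Letting $L\to\infty$ and then $p\downarrow1$ shows that the supremum is at least $\limsup H_L/L$.
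\end{proof}

\subsection{Law of large numbers}

For each $T\in\N$ choose a time-step $\delta=\delta_T\in(0,1]$ and a countable Borel partition $\pi_T$ of $E$. We assume only that
\begin{equation}\label{mesh}
\delta_T\to0\qquad\text{and}\qquad\sup_{D\in\pi_T}\operatorname{diam}D\to0 .
\end{equation}
If $E$ is finite, one can take the partition into points. Let $n=\lfloor T/\delta\rfloor$, and let $\pi_T(x)$ be the cell containing $x$. The record of a path on $[0,T]$ is the word
\[
w_T(\omega)=\big(\pi_T(\omega_0),\pi_T(\omega_\delta),\dots,\pi_T(\omega_{n\delta})\big).
\]
We say that a word $w$ \emph{occurs at} $k$ in $\omega$ if $w_T(\theta_{k\delta}\omega)=w$. Define the waiting time and the return time by
\begin{align*}
W_T(X|Y)&=\inf\{k\ge1: w_T(X)\text{ occurs at }k\text{ in }Y\},\\
R_T(X)&=\inf\{k\ge1: w_T(X)\text{ occurs at }2n+k\text{ in }X\},
\end{align*}
with $\inf\varnothing=\infty$. The search for a return thus begins at about time $2T$. By Poincar\'e recurrence, $R_T$ is almost surely finite. We write $\PP[w]=\PP(w_T=w)$ and $\PP_T(X)=\PP[w_T(X)]$, and similarly for $\QQ$. We set $1/0=\infty$.

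\begin{theorem}\label{lln}
Let $\QQ$ be admissible, let $\PP$ be any non-constant ergodic process, and assume \eqref{mesh}. Then, for $\PP\otimes\QQ$-almost every $(X,Y)$,
\begin{equation}\label{ratio}
\lim_{T\to\infty}\frac1T\log\frac{W_T(X|Y)}{R_T(X)}=\s(\PP|\QQ)\in[0,\infty].
\end{equation}
Moreover, $\PP$-almost surely,
\begin{equation}\label{single}
\lim_{T\to\infty}\frac1T\log\frac1{R_T\,\QQ_T}=\lim_{T\to\infty}\frac1T\log\frac{\PP_T}{\QQ_T}=\s(\PP|\QQ).
\end{equation}
\end{theorem}

\begin{remark}
In \cite{CGR} the denominator is the waiting time in an independent copy of $X$. We use the return time because, for general ergodic processes, that waiting time need not obey the entropy law even in discrete time \cite{Sh}.
\end{remark}

We need three ingredients. The first compares times with probabilities. Its errors depend on $T$ and not on the number $n$ of samples, which is what allows $\delta_T$ to be arbitrarily small.

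Put $m=\lfloor1/(T\delta)\rfloor+1$. For $T\ge3$ we have $m\le n\le T^2m$. Call a word \emph{sparse} if it has no period $k$ with $1\le k<m$. Two occurrences of a sparse word are at least $m$ indices apart.

\begin{proposition}\label{sandwich}
Under the assumptions of Theorem \ref{lln}, the following hold.
\begin{itemize}
\item[\rm(a)] $\PP$-almost surely, $w_T$ is sparse for all large $T$.
\item[\rm(b)] There is a constant $C'$ such that, for all large $T$ and every sparse $w$, the first index $W\ge1$ at which $w$ occurs satisfies
\[
\QQ\big(T^{-7}/\QQ[w]\le W\le T^7/\QQ[w]\big)\ge1-C'T^{-4}.
\]
\item[\rm(c)] $\PP$-almost surely, $R_T\,\PP_T\le T^4$ for all large $T$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By stationarity, almost every path is non-constant on $[0,\infty)$. By right continuity there are $\rho>0$ and two intervals $I,I'\subset[0,\infty)$ of length $\rho$ such that $d(\omega_u,\omega_v)>\rho$ for $u\in I$, $v\in I'$. Suppose that $w_T$ has a period $k<m$, so that $k\delta\le1/T$. If $T$ is large, both intervals lie in $[0,n\delta]$ and contain a multiple of $k\delta$. The values of $\omega$ at these two times belong to the same cell. For large $T$ this contradicts \eqref{mesh}.

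(b) If $\QQ[w]=0$, then $W=\infty$ almost surely. Otherwise, a union bound gives $\QQ(W<T^{-7}/\QQ[w])\le T^{-7}$. Let $B\in\F_{[0,2n\delta]}$ be the event that $w$ occurs at one of $1,\dots,m$. Since $w$ is sparse, $\QQ(B)=m\QQ[w]$. Apply (A3) with $\ell=4n\delta$ and $k=\lceil T^4/\QQ(B)\rceil$. Outside an event of probability at most $CT^{-4}$,
\[
W\le4nk\le\frac{8nT^4}{m\QQ[w]}\le\frac{8T^6}{\QQ[w]} .
\]

(c) Let $w$ be sparse with $\PP[w]>0$. Put $K=\lfloor T^4/\PP[w]\rfloor$ and $G=\{w_T=w,\ R_T>K\}$. Consider the indices $0\le i<K$ for which $\theta_{i\delta}\omega\in G$. They all lie within $2n$ of the smallest one, and they are at least $m$ apart. So there are at most $2n/m+1\le3T^2$ of them. Taking expectations gives
\[
\PP(G)\le3T^2/K\le6T^{-2}\PP[w].
\]
Sum over $w$, and use (a) and the Borel--Cantelli lemma.
\end{proof}

The second ingredient says that the discretization loses no relative entropy in the limit.

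\begin{proposition}\label{lower}
Under the assumptions of Theorem \ref{lln}, $\PP$-almost surely,
\[
\liminf_{T\to\infty}\frac1T\log\frac{\PP_T}{\QQ_T}\ge\s(\PP|\QQ).
\]
\end{proposition}

\begin{proof}
Fix $p>1$, with $\tau,C$ as in (A1). Choose $L$ such that $\theta_\ell$ is $\PP$-ergodic, where $\ell=L+1+\tau$. Let $F(\omega)=f(\omega_{t_1},\dots,\omega_{t_r})$, with $f$ bounded and continuous and $t_i\in[0,L]$.

For $0<\eps<1$, let $F^+_\eps(\omega)$ and $F^-_\eps(\omega)$ be the supremum and infimum of $f(y_1,\dots,y_r)$ over all choices such that, for each $i$, $d(y_i,\omega_u)<\eps$ for some $u\in[t_i,t_i+\eps)$. These functions are $\F_{[0,L+1]}$-measurable, because $u$ and $y_i$ can be restricted to countable dense sets. By right continuity they converge boundedly to $F$ as $\eps\to0$.

Choose a point in each cell of $\pi_T$. Let $\bar\omega_t$ be the point chosen in the cell of $\omega_{\delta\lceil t/\delta\rceil}$. With $k=\lfloor T/\ell\rfloor$, the sum $Z_T=\sum_{0\le j<k}F(\theta_{j\ell}\bar\omega)$ is a function of $w_T(\omega)$. By \eqref{mesh}, for all large $T$ and all $\omega$,
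\[
\sum_{0\le j<k}F_\eps^-\circ\theta_{j\ell}\le Z_T\le\sum_{0\le j<k}F_\eps^+\circ\theta_{j\ell}.
\]
Summing over words and using (A1), we get
\[
\PP\big(e^{Z_T/p}\,\QQ_T/\PP_T\big)\le\QQ\big(e^{Z_T/p}\big)\le C^k\,\QQ\big(e^{F_\eps^+}\big)^{k/p}.
\]
By Markov's inequality and Borel--Cantelli, the integrand on the left is almost surely at most $T^2$ times the right side for large $T$. The ergodic theorem for $\theta_\ell$ now gives
\[
\liminf_{T\to\infty}\frac1T\log\frac{\PP_T}{\QQ_T}\ge\frac1\ell\Big(\frac{\PP(F^-_\eps)-\log\QQ(e^{F^+_\eps})}p-\log C\Big).
\]
Let $\eps\to0$, optimize over $F$, let $L\to\infty$, and let $p\downarrow1$, each along a sequence.
\end{proof}

The third ingredient bounds how unlikely under $\QQ$ a typical $\PP$-path can look. The tests are allowed to consult the distant future, as a return time does.

\begin{proposition}\label{cover}
Let $\PP$ be ergodic, $\QQ$ admissible, and $a,\tau>0$. Let $A_T\in\F_{[0,N_T]}$, $T\in\N$, with $N_T<\infty$. Suppose that for all large $T$,
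\[
\QQ(A_T\mid\F_{[T+\tau,\infty)})\le e^{-aT}\qquad\QQ\text{-almost surely}.
\]
If $\PP(A_T\text{ infinitely often})>0$, then $\s(\PP|\QQ)\ge a$.
\end{proposition}

\begin{proof}
Fix $\sigma>0$ such that $\theta_\sigma$ is $\PP$-ergodic, and fix $0<\eta<\min(a,1)$. By ergodicity there is $D\in\N$ such that, with probability greater than $1-\eta$, some $\theta_{j\sigma}\omega$ with $0\le j<D$ belongs to infinitely many $A_T$. Choose $T_0$ so large that the hypothesis holds for $T\ge T_0$ and
\[
(D+1)\sigma+\tau\le\eta T_0,\qquad\sum_{T\ge T_0}e^{-\eta T}\le\eta\sigma .
\]
For $T_1$ large, the local event
\[
G=\bigcup_{0\le j<D}\ \bigcup_{T_0\le T\le T_1}\theta_{j\sigma}^{-1}A_T
\]
has $\PP$-probability greater than $1-\eta$. Call an integer $i$ good if $\theta_{i\sigma}\omega\in G$. Let $\Gamma_N$ be the event that at least $(1-\eta)N$ of the integers in $[0,N)$ are good. Then $\PP(\Gamma_N)\to1$, and $\Gamma_N\in\F_{[0,N\sigma+c]}$ with $c$ independent of $N$.

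For $\omega\in\Gamma_N$, scan $[0,N)$ from the left. If $i$ is not good, move to $i+1$. If $i$ is good, choose $j,T$ as in the definition of $G$, record the pair $(i+j,T)$, and move to $i+j+\lceil(T+\tau)/\sigma\rceil$. Such a move has length at most $(1+\eta)T/\sigma$, and these moves cover all the good integers in $[0,N)$. We obtain a list of pairs $(i_q,T^{(q)})$ with $0\le i_q<N+D$, $T^{(q)}\ge T_0$,
\[
i_{q+1}\sigma\ge i_q\sigma+T^{(q)}+\tau,\qquad\sum_qT^{(q)}\ge\Lambda:=\frac{1-\eta}{1+\eta}N\sigma,
\]
and $\theta_{i_q\sigma}\omega\in A_{T^{(q)}}$ for every $q$.

Fix such a list. The second and later events are measurable with respect to $\F_{[i_1\sigma+T^{(1)}+\tau,\infty)}$. Conditioning on this $\sigma$-field and iterating, we see that the intersection of the events has $\QQ$-probability at most
\[
\prod_qe^{-aT^{(q)}}\le e^{-(a-\eta)\Lambda}\prod_qe^{-\eta T^{(q)}} .
\]
Each integer in $[0,N+D)$ is the starting point of at most one pair of a list. Summing over lists therefore gives
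\[
\QQ(\Gamma_N)\le e^{-(a-\eta)\Lambda}\Big(1+\sum_{T\ge T_0}e^{-\eta T}\Big)^{N+D}\le e^{-(a-\eta)\Lambda+\eta\sigma(N+D)} .
\]
By \eqref{ent}, $\s(\PP|\QQ)\ge(a-\eta)(1-\eta)/(1+\eta)-\eta$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lln}]
Write $s=\s(\PP|\QQ)$. By Proposition \ref{sandwich}(a),(b) and Borel--Cantelli, \eqref{ratio} follows from \eqref{single}. By Proposition \ref{sandwich}(c), eventually $\PP_T/\QQ_T\le T^4/(R_T\QQ_T)$. In view of Proposition \ref{lower}, it remains to prove the following: if $s<a<\infty$, then almost surely $R_T\QQ_T>e^{-aT}$ for all large $T$.

Choose $\eta>0$ with $a-2\eta>s$, and let $\tau,\Psi$ be as in (A2). Choose integers $K_T$ with $\PP(R_T>K_T)\le T^{-2}$. Let $v_k$ be the word occurring at $2n+k$, and put
\[
U_T=\sum_{k=1}^{K_T}\QQ[v_k]\,\one\{k\,\QQ[v_k]\le e^{-aT}\}.
\]
This bounds the total $\QQ$-probability of the words that would return too early. For large $T$, the $v_k$ and $U_T$ are $\F_{[T+\tau,\infty)}$-measurable. Under $\PP$ each $v_k$ has the law of $w_T$. Hence, however many words there are,
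\begin{equation}\label{key}
\PP(U_T)=\PP\Big(\QQ_T\sum_{k=1}^{K_T}\one\{k\,\QQ_T\le e^{-aT}\}\Big)\le e^{-aT}.
\end{equation}

Consider the three conditions
\begin{equation}\label{three}
R_T\le K_T,\qquad U_T\le e^{-(a-\eta)T},\qquad\Psi(\omega_T,\omega_{T+\tau})\le e^{\eta T}.
\end{equation}
By Borel--Cantelli, they hold $\PP$-almost surely for all large $T$. For the second one we use \eqref{key}. For the third we use stationarity and the bound
\[
\PP\big(\log(1+\Psi(\omega_0,\omega_\tau))\big)\le H_\tau+\log\QQ\big(1+\Psi(\omega_0,\omega_\tau)\big)<\infty,
\]
which follows from \eqref{DV} by truncation. Here $H_\tau<\infty$ by \eqref{sup}.

Let $A_T$ be the local event that \eqref{three} holds and $R_T\QQ_T\le e^{-aT}$. On $A_T$, the word $w_T$ is one of the words counted in $U_T$. Given $\F_{[T+\tau,\infty)}$, that set of words is fixed. By (A2), the conditional law of the path up to time $T$ has density at most $\Psi(\omega_T,\omega_{T+\tau})$ with respect to its unconditional law. Therefore
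\[
\QQ(A_T\mid\F_{[T+\tau,\infty)})\le e^{\eta T}e^{-(a-\eta)T}.
\]
Since $a-2\eta>s$, Proposition \ref{cover} shows that almost surely only finitely many $A_T$ occur. This is the required statement.
\end{proof}

\subsection{Entropy production}

Let $\widehat\PP$ be the law under $\PP$ of the c\`adl\`ag version of $t\mapsto\omega_{-t}$. The mean entropy production of $\PP$ is $\s(\PP|\widehat\PP)$. Let $\widehat R_T(X)$ be the least $k\ge1$ such that $w_T(X)$, read backwards, occurs at $2n+k$ in $X$. The next theorem extends the law of large numbers for the discrete-time estimator of \cite{CR,CDJR1}. It applies to all the non-constant examples following Lemma \ref{examples}.

\begin{theorem}\label{ep}
Let $\PP$ be admissible and non-constant, and assume \eqref{mesh}. Then, $\PP$-almost surely,
\[
\lim_{T\to\infty}\frac1T\log\frac{\widehat R_T}{R_T}=\s(\PP|\widehat\PP),
\]
and $|\log(R_T\PP_T)|\le7\log T$ for all large $T$.
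\end{theorem}

\begin{proof}
First, $\PP$ is ergodic. Indeed, approximating an invariant event $A$ by local events in (A3) gives $\PP(A^c)\le C/(k\PP(A))$ for every $k$. A stationary c\`adl\`ag process almost surely has no jump at a given time. Hence $\widehat\PP[w]$ is the $\PP$-probability of the reversed word, and $\widehat\PP$ is admissible, since (A1)--(A3) are symmetric in time.

The reversal of a sparse word is sparse. Consider the event that $w_T$ is sparse and
\[
T^{-7}/\widehat\PP_T\le\widehat R_T\le T^7/\widehat\PP_T
\]
fails. If the path up to $T$ and the path from $T+\tau$ on were independent, this event would have probability $O(T^{-4})$ by Proposition \ref{sandwich}(b). By (A2), the true joint law has a density whose square has integral at most $\PP(\Psi(\omega_0,\omega_\tau))$ under the product law. By Cauchy--Schwarz, the true probability is $O(T^{-2})$. The first assertion follows from Borel--Cantelli, Proposition \ref{sandwich}(a), and \eqref{single} with $\QQ=\widehat\PP$. The same argument without reversal gives the second.
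\end{proof}

\section{Uniqueness of relative entropy}\label{conv}

In this section, $\QQ$ is a non-constant \emph{Markov} process satisfying (D), with constants $\tau,C$. Let $\mathcal E$ be the class of non-constant ergodic processes $\PP$ with $\s(\PP|\QQ)<\infty$.

By Theorem \ref{noentropy}, invariance under all isomorphisms is too much to ask of an observable quantity. Once a reference is given, it is natural to use the changes of coordinates that respect it.

\begin{definition}
A \emph{local symmetry} is a bimeasurable bijection $\phi$ of $\Omega$ that commutes with every $\theta_t$, preserves $\QQ$, and for which $(\phi\omega)_0$ and $(\phi^{-1}\omega)_0$ are local functions of $\omega$.
\end{definition}

Write $\phi\PP$ for the image of $\PP$. If $(\phi\omega)_0$ is $\F_{[-r,r]}$-measurable, then $H_T(\phi\PP|\QQ)\le H_{T+2r}(\PP|\QQ)$. Applying this also to $\phi^{-1}$ gives $\s(\phi\PP|\QQ)=\s(\PP|\QQ)$. Local symmetries also preserve ergodicity and the set of constant paths, so they map $\mathcal E$ to itself.

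\begin{theorem}\label{unique}
Let $\QQ$ be a non-constant Markov process satisfying {\rm(D)}. A function $J$ from $\mathcal E$ to a separable metric space is observable and invariant under local symmetries if and only if
\[
J(\PP)=\Phi\big(\s(\PP|\QQ)\big)\qquad(\PP\in\mathcal E),
\]
where $\Phi$ is defined on the set of values of $\s(\cdot|\QQ)$ on $\mathcal E$ and is continuous except possibly at $0$.
\end{theorem}

The main ingredient says that relative entropy is the only obstruction to making one process imitate another. A \emph{joining} of two processes is a law on $\Omega\times\Omega$ that has these marginals and is invariant under all $\theta_t\times\theta_t$.

\begin{theorem}\label{imitate}
Let $\QQ$ be as in Theorem \ref{unique}. Let $\PP\in\mathcal E$ with $\s(\PP|\QQ)>0$, and let $\lambda$ be a joining of $\PP$ with a process $\PP'$. There are local symmetries $\phi_j$ such that
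\[
\PP(A\cap\phi_j^{-1}B)\to\lambda(A\times B)\qquad\text{for all local events }A,B
\]
if and only if $\s(\PP'|\QQ)\le\s(\PP|\QQ)$.
\end{theorem}

\subsection{Imitating a given process}

We say that $\PP_j\to\PP$ \emph{locally} if $\PP_j(F)\to\PP(F)$ for every bounded local $F$.

\begin{lemma}\label{compact}
The function $\s(\cdot|\QQ)$ is lower semicontinuous for local convergence. For $h<\infty$, the processes with $\s(\cdot|\QQ)\le h$ are uniformly absolutely continuous with respect to $\QQ$ on each bounded time interval, and every sequence of them has a locally convergent subsequence. If $\s(\PP|\QQ)=0$, then $\PP=\QQ$.
\end{lemma}

\begin{proof}
Lower semicontinuity follows from \eqref{DV} and \eqref{sup}. By \eqref{sup}, $H_L\le2h(L+\tau_2)+2\log C_2$, so \eqref{ent} gives uniform absolute continuity. A subsequence that converges on the countable algebra $\mathcal A$ therefore converges on all local events. Its limit is countably additive on each $\F_{[-k,k]}$ and extends to a process. If $h=0$, the bound on $H_L$ is uniform in $L$, so $\PP\ll\QQ$. Since $\QQ$ is ergodic, $\PP=\QQ$.
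\end{proof}

We first construct the imitation on one long block. A \emph{block symmetry of length $N$} is a measurable $\QQ$-preserving involution $\iota$ of $\Omega$ that changes the path only on $(0,N)$, in a way that depends only on $\omega|_{[0,N]}$. A \emph{test function of range $u$} is a function $f(\omega,\omega')=\one_A(\omega)\one_B(\omega')$ with $A,B\in\F_{[0,u]}$.

\begin{lemma}\label{block}
Let $\lambda$ be a joining of $\PP\in\mathcal E$ with $\PP'$. Suppose that $\s(\PP'|\QQ)<\s(\PP|\QQ)$ and that $\PP'$ is not carried by the constant paths. Fix finitely many test functions of range $u$, and $0<\eta<1$. For arbitrarily large $N$ there is a block symmetry $\iota$ of length $N$ such that, with $\PP$-probability at least $1-\eta$, all these functions satisfy
\begin{equation}\label{blockest}
\Big|\int_0^{N-u}f(\theta_t\omega,\theta_t\iota\omega)\,dt-N\lambda(f)\Big|\le3\eta N .
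\end{equation}
\end{lemma}

\begin{proof}
\emph{Choice of a partition.} Choose $L\ge(u+2\tau)/\eta$ such that $\theta_{L+\tau}$ is $\PP$-ergodic and $H_L(\PP|\QQ)-H_L(\PP'|\QQ)>2\log C+3$. Put
\[
\bar f(\omega,\omega')=\frac1L\int_0^{L-u}f(\theta_t\omega,\theta_t\omega')\,dt .
\]
Choose a finite $\F_{[0,L]}$-measurable partition of $\Omega$, with cells $a,b,\dots$, that has three properties.
\begin{itemize}
\item[(i)] The numbers $H=\sum_a\PP(a)\log\frac{\PP(a)}{\QQ(a)}$ and $H'=\sum_b\PP'(b)\log\frac{\PP'(b)}{\QQ(b)}$ satisfy $H-H'>2\log C+3$.
\item[(ii)] The set of paths that are constant on $[0,L]$ is a union of cells.
\item[(iii)] For each $f$, $\sum_{a,b}\lambda(a\times b)\operatorname{osc}_{a\times b}\bar f\le\eta$.
\end{itemize}
For (i), take a partition with $H>H_L(\PP'|\QQ)+2\log C+3$; all its refinements then satisfy (i). For (iii), note that for $A\in\F_{[0,u]}$ the map $\omega\mapsto(\one_A(\theta_t\omega))_{0\le t\le L-u}$ is measurable into the separable space $L^1[0,L-u]$. Outside a set of small $\PP+\PP'$ measure, its range is covered by finitely many sets of small diameter.

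\emph{Names.} Let $N=k(L+\tau)+\tau$. Place $k$ intervals of length $L$ in $[0,N]$, with gaps $\tau$ between them and at both ends. The cells of the $k$ pieces of a path form its name $\ba=(a_1,\dots,a_k)$. Let $[\ba]$ be the set of paths with this name. Write $\PP^\otimes(\ba)=\prod_j\PP(a_j)$, and similarly for $\PP'$ and $\QQ$.

Fix a small $\beta\le\eta/2$. Call $\ba$ \emph{typical} if $\PP^\otimes(\ba)>0$ and its empirical distribution is within $\beta$ of $(\PP(a))_a$ in $\ell^1$. Call $(\ba,\bb)$ \emph{good} if $\ba$ is typical, all $\lambda(a_j\times b_j)$ are positive, and the empirical distribution of the pairs is within $2\beta$ of $(\lambda(a\times b))_{a,b}$. If $\beta$ is small enough, independently of $k$, then every good pair satisfies
\begin{equation}\label{types}
\QQ^\otimes(\ba)\le e^{-k(H-1)}\PP^\otimes(\ba),\qquad \PP'^{\otimes}(\bb)\le e^{k(H'+1)}\QQ^\otimes(\bb).
\end{equation}
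For small $\beta$, moreover, $\bb$ is not typical, since $H\ne H'$. Both names also contain a cell of non-constant paths, since $\PP$ and $\PP'$ both charge such cells.

If the names of $\omega,\omega'$ form a good pair, then by (iii) the average of $\bar f$ over the $k$ pieces is within $2\eta$ of $\lambda(\bar f)=(1-u/L)\lambda(f)$. Since $N-k(L-u)\le\eta N$, the estimate \eqref{blockest} holds with $\omega'$ in place of $\iota\omega$. By the ergodic theorem, the name is typical with $\PP$-probability tending to $1$. Also $\PP\ll\QQ$ on $\F_{[0,N]}$. So it suffices to construct $\iota$ such that, for $\QQ$-almost every $\omega$ with a typical name, the names of $\omega$ and $\iota\omega$ form a good pair.

\emph{Comparison of masses.} Given a typical $\ba$, draw the $b_j$ independently with probabilities $\lambda(a_j\times b)/\PP(a_j)$. By Chebyshev's inequality, for large $k$ the pair is good with probability at least $1/2$, uniformly in $\ba$. Let $\kappa(\ba,\cdot)$ be the law of $\bb$ conditioned on this event. Then $\sum_\ba\PP^\otimes(\ba)\kappa(\ba,\bb)\le2\PP'^{\otimes}(\bb)$.

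Let $\QQ_z$ be the conditional law of $\omega|_{[0,N]}$ given its endpoints $z=(\omega_0,\omega_N)$. By (D), for almost every $z$ the joint $\QQ_z$-law of the $k$ pieces lies between $C^{-k-2}$ and $C^{k+2}$ times the product of their $\QQ$-laws. Using \eqref{types}, for each $\bb$ belonging to a good pair we get
\begin{align}
\sum_\ba\kappa(\ba,\bb)\,\QQ_z[\ba]
&\le2C^{k+2}e^{-k(H-1)}\PP'^{\otimes}(\bb)\nonumber\\
&\le2C^{2k+4}e^{-k(H-H'-2)}\QQ_z[\bb]\le\QQ_z[\bb].\label{room}
\end{align}
The last inequality holds for large $k$ by (i).

\emph{The exchange.} The $\QQ$-law of $\omega|_{[0,L]}$ has no non-constant atom. Indeed, by stationarity and Fubini's theorem, an atom $\gamma$ appears in some path at a set of times of positive Lebesgue measure. Then $\gamma$ has arbitrarily small periods, and it is constant by right continuity. Hence, for almost every $z$, $\QQ_z$ has no atom in any set $[\ba]$ or $[\bb]$ coming from a good pair.

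Let $V$ be one of these sets, and identify the paths on $[0,N]$ with a Borel subset of $[0,1]$. The conditional distribution function $\omega\mapsto(z,\QQ_z(V\cap[0,\omega]))$ is an isomorphism, modulo null sets, from $(V,\QQ)$ onto $\{(z,x):0\le x\le\QQ_z(V)\}$, with the law of $z$ times Lebesgue measure. In these coordinates, cut the interval representing $[\ba]$ into consecutive pieces of lengths $\kappa(\ba,\bb)\QQ_z[\ba]$. Translate each piece into the interval representing $[\bb]$, placing the arrivals side by side in a fixed order. By \eqref{room} they fit.

The sources and the targets are disjoint, since no $\bb$ is typical. Let $\iota$ be this map on the sources, its inverse on their images, and the identity elsewhere, including on the discarded null sets. It is a measure-preserving involution that fixes the endpoints. By the Markov property, the paths inside and outside $[0,N]$ are independent given $z$. So $\iota$ preserves $\QQ$ on $\Omega$.
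\end{proof}

To repeat this operation without choosing an origin of time, we let the path supply its own origins.

\begin{lemma}\label{markers}
Let $\PP$ be non-constant and ergodic. There is $r>0$ such that, for every $\eps>0$, one can measurably assign to each path a locally finite set $\M(\omega)\subset\R$ with the following properties.
\begin{itemize}
\item[\rm(i)] $\M(\theta_t\omega)=\M(\omega)-t$, and whether $t\in\M(\omega)$ depends only on $\omega|_{[t,t+r]}$.
\item[\rm(ii)] $\PP$-almost surely, $\M$ is unbounded in both directions.
\item[\rm(iii)] $\QQ(\M\cap[0,1]\ne\varnothing)\le\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g$ be one of the functions $\pm\min(1,d(\cdot,x))$, with $x$ in a countable dense set. Let $\sigma,\rho>0$ and $b$ be rational. Put $U(t)=\int_t^{t+\sigma}g(\omega_v)\,dv$ and
\[
S(\omega)=\{t:\ U<b\text{ on }[t,t+\rho),\ U(t+\rho)=b\}.
\]
If $\omega$ is not constant, some choice of $g,\sigma$ gives $U(t_1)<U(t_2)$ for some $t_1<t_2$. Since $U$ is continuous, $S(\omega)$ is then non-empty for suitable $b,\rho$. There are countably many choices, so we can fix one for which $\PP(S\ne\varnothing)>0$. By ergodicity and recurrence, $S$ is almost surely unbounded in both directions. Its points are more than $\rho$ apart, and whether $t\in S$ depends only on $\omega|_{[t,t+r_0]}$, where $r_0=\rho+\sigma$.

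Put $r_1=r_0+1+\tau$. Choose $r_2$ such that, with positive $\PP$-probability, two points of $S$ have their distance in $[r_1,r_2]$. By subdivision, there are arbitrarily short intervals $I\subset[r_1,r_2]$ with the same property. Define
\[
\M=\{t\in S:\ S\cap(t+I)\ne\varnothing\}.
\]
Then (i) holds with $r=r_0+r_2$, and (ii) follows as for $S$. The sets $S\cap[0,1]$ and $S\cap[r_1,\infty)$ depend on time intervals at distance $\tau$, and $S$ has $\QQ$-intensity at most $1/\rho$. By (D), the $\QQ$-expected number of pairs $t\in S\cap[0,1]$, $t'\in S\cap(t+I)$ is at most $C|I|/\rho^2$. This gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{imitate}]
Necessity follows from the invariance and lower semicontinuity of $\s$.

For sufficiency, it is enough to approximate $\lambda(f)$ for finitely many test functions $f$ at a time. Stationarity and a diagonal choice then give convergence for $A,B\in\mathcal A$, and uniform absolute continuity extends it to all local events. We may also replace $\lambda$ by $(1-\eps)\lambda+\eps\,\PP\otimes\QQ$ with $\eps$ small. By convexity of relative entropy, the assumptions of Lemma \ref{block} then hold.

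Let $r$ be as in Lemma \ref{markers}, and fix a small $\eta>0$. Take $N,\iota$ from Lemma \ref{block} with $N-u\ge(1-\eta)K$, where $K=N+r$. For a marker set $\M$ and an integer $D$, define
\begin{align*}
G&=\{\M(\omega)\text{ and }\M(\iota\omega)\text{ both miss }[-r,N]\},\\
V&=\{\M\text{ meets }(-DK,0]\text{ and misses }(0,K]\}.
\end{align*}
Since $\iota$ preserves $\QQ$, Lemma \ref{markers}(iii) lets us make both $\QQ(G^c)$ and $\QQ(\M\cap(0,K]\ne\varnothing)$ as small as we wish. These events depend on a fixed bounded interval, on which $\PP\ll\QQ$. So we can choose $\M$, and then $D$, such that $\PP(G)\ge1-\eta$ and $\PP(V)\ge1-\eta$.

\emph{Construction.} Let $\iota'$ equal $\iota$ on the $\iota$-invariant set $G$ and the identity elsewhere. Put $\iota_t=\theta_{-t}\iota'\theta_t$. This is a $\QQ$-preserving involution that leaves $\M$ unchanged. It modifies only $(t,t+N)$ and reads only $[t-r,t+N+r]$. Thus $\iota_t$ and $\iota_{t'}$ do not interfere with each other when $|t-t'|\ge K$.

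For $v\in[0,K)$, let $\mathcal G_v(\omega)$ be the set of $t$ such that $(t,t+K]$ contains no marker and the last marker $m\le t$ exists and satisfies
\[
t-m\in\{v,v+K,\dots,v+(D-1)K\}.
\]
The points of $\mathcal G_v$ are at least $K$ apart. Define $\phi_v\omega$ by applying $\iota_t$ at every $t\in\mathcal G_v(\omega)$. This map is measurable, has finite range and commutes with the shifts. It preserves $\M$, hence $\mathcal G_v$, so it is an involution.

\emph{Invariance of $\QQ$.} For each fixed $t$, the map $\iota_t$ preserves almost every conditional law $\QQ(\cdot\mid\M)$. By Fubini's theorem, for almost every value of $\M$ the exceptional $t$ form a Lebesgue null set. Since $\M$ is countable, $\mathcal G_v$ avoids this set for almost every $v$. On a bounded time interval, $\phi_v$ agrees with a finite product of maps $\iota_t$, at times determined by $\M$. A second application of Fubini's theorem shows that $\phi_v$ preserves $\QQ$ for almost every $v$.

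\emph{Choice of $v$.} Let $\Gamma$ be the part of $G$ on which \eqref{blockest} holds for all our test functions. Let $d_v$ be the $\PP$-intensity of the stationary point process $\{t\in\mathcal G_v:\theta_t\omega\in\Gamma\}$. A time $t$ belongs to exactly one $\mathcal G_v$ if $\theta_t\omega\in V$, and to none otherwise. The change of variables $t=m+v+jK$ therefore gives
\[
\int_0^Kd_v\,dv=\PP(\Gamma\cap V)\ge1-3\eta .
\]
So there is $v$ such that $Kd_v\ge1-3\eta$ and $\phi_v$ is a local symmetry.

The intervals $[t,t+N-u]$ issued from this point process are disjoint. They cover a fraction $(N-u)d_v\ge1-4\eta$ of the time, and $Nd_v\le1$. On each of them, the integral of $f$ along $(\omega,\phi_v\omega)$ obeys \eqref{blockest}. By stationarity,
\[
\Big|\int f(\omega,\phi_v\omega)\,\PP(d\omega)-\lambda(f)\Big|\le7\eta .
\]
Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Observable invariants}

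\begin{proof}[Proof of Theorem \ref{unique}]
Let $J$ be invariant and observable, with estimators $S_T$. Let $g$ be a continuous function with values in $[0,1]$. We claim that $g(J(\PP^{(j)}))$ converges whenever $\PP^{(j)}\in\mathcal E$ and $s_j=\s(\PP^{(j)}|\QQ)$ converges to a limit in $(0,\infty)$.

Let $B$ be the event that the path is not constant on $[0,1]$, and put $\eps_j=2^{-j-3}\QQ(B)>0$. If the claim fails, it also fails along a subsequence on which $s_j$ converges as fast as we wish. So we may assume that $0<(1-\eps_j)s_j\le s_{j+1}$ for all $j\ge1$.

We construct processes $\PP_j$ and increasing finite families $\mathcal H_j$ of local $[0,1]$-valued functions. Start with $\PP_0=\QQ$, $s_0=0$ and $\mathcal H_0=\{\one_B\}$. Suppose that $\PP_j$ has been constructed and has relative entropy $s_j$. The mixture $(1-\eps_j)\PP_j+\eps_j\QQ$ has relative entropy at most $s_{j+1}$. By Theorem \ref{imitate}, applied to a product joining, there is an image $\PP_{j+1}$ of $\PP^{(j+1)}$ under a local symmetry such that
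\[
|\PP_{j+1}(F)-\PP_j(F)|\le2\eps_j\qquad(F\in\mathcal H_j).
\]
To obtain $\mathcal H_{j+1}$, add two kinds of functions to $\mathcal H_j$.
\begin{itemize}
\item Add $g\circ S_{T_{j+1}}$, with $T_{j+1}>j$ so large that its $\PP_{j+1}$-mean is within $\eps_{j+1}$ of $g(J(\PP_{j+1}))=g(J(\PP^{(j+1)}))$.
\item For each of the first $j+1$ events $A$ of $\mathcal A$, add $(M_N^A-\PP_{j+1}(A))^2$, with $N$ so large that its $\PP_{j+1}$-mean is at most $\eps_{j+1}$.
\end{itemize}

By Lemma \ref{compact}, the sequence $\PP_j$ has a local limit point $\PP_\infty$ of finite relative entropy. It satisfies $|\PP_\infty(F)-\PP_j(F)|\le4\eps_j$ for $F\in\mathcal H_j$. By \eqref{erg} it is ergodic. Since $\PP_\infty(B)\ge\QQ(B)/2$, it is non-constant. Thus $\PP_\infty\in\mathcal E$, and $\PP_\infty(g\circ S_T)$ converges as $T\to\infty$. But
\[
|\PP_\infty(g\circ S_{T_j})-g(J(\PP^{(j)}))|\le5\eps_j ,
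\]
which proves the claim.

Now let $\s(\PP^{(j)}|\QQ)\to\s(\PP|\QQ)>0$, with all processes in $\mathcal E$. Apply the claim to the sequence $\PP,\PP^{(1)},\PP,\PP^{(2)},\dots$, with $g=\min(1,\operatorname{dist}(\cdot,J(\PP)))$. We get $J(\PP^{(j)})\to J(\PP)$. So $J$ is a continuous function of $\s$ where $\s>0$. By Lemma \ref{compact}, the level $\s=0$ consists of $\QQ$ alone. Hence $J$ has the stated form.

Conversely, let $J=\Phi(\s)$ be as in the theorem. It is invariant. Fix a discretization satisfying \eqref{mesh}, and put $\hat s_T=-T^{-1}\log(R_T\QQ_T)$. By \eqref{single}, $\hat s_T\to\s(\PP|\QQ)$ almost surely. If $\PP=\QQ$, Theorem \ref{ep} gives $\hat s_T\le T^{-1/2}$ for all large $T$.

When $\hat s_T\le T^{-1/2}$, report $\Phi(0)$. Otherwise report $\Phi(x)$, where $x$ is the first point of a fixed countable dense set of positive values of $\s$ whose distance to $\hat s_T$ is within $1/T$ of the infimum. These reports converge almost surely to $J(\PP)$. Each one is determined once the path has been observed up to an almost surely finite time. At time $t$, use the report with the largest index $T\le t$ determined so far. This shows that $J$ is observable.
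\end{proof}

\begin{remark}
Call two members of $\mathcal E$ \emph{$\QQ$-isomorphic} if there is an isomorphism of flows between them such that the graph joinings of it and of its inverse can be approximated as in Theorem \ref{imitate}. By that theorem and Lemma \ref{compact}, this happens exactly when the flows are isomorphic and the relative entropies are equal. Irreducible finite Markov chains with at least two states are Bernoulli flows of infinite entropy \cite{FS}, and any two such flows are isomorphic \cite{Orn}. For the chains in $\mathcal E$, relative entropy is therefore a complete invariant of $\QQ$-isomorphism.
\end{remark}

\begin{remark}\label{discrete}
Theorem \ref{unique} fails for finite alphabets in discrete time. Take a biased coin as the reference. Entropy is observable and invariant under its local symmetries. Yet two coins with biases on opposite sides of the reference can have equal relative entropies and different entropies. In continuous time, stationarity forbids non-constant atoms, and this is what permits the exchange in Lemma \ref{block}.
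\end{remark}

\end{document}
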